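# Identification with a Binary Sensor under Vanishing Noise Margins: The Sharp Boundary of Strong Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**—A constant is observed in noise through a *binary* sensor with an adjustable threshold. Csáji and Weyer proved that stochastic approximation is strongly consistent if the conditional distribution functions $F_t$ of the noise equal $1/2$ at zero and, at every other point, stay away from $1/2$ *uniformly in time*. We determine how far this uniformity can be relaxed. Let $M_t(x)=\sum_{r\le t}|2F_r(x)-1|$. We construct one algorithm, using no knowledge of the noise, that is strongly consistent for median-zero noise whenever $\limsup_t M_t(x)/\sqrt{t\log\log t}>1+\sqrt2$ for all $x\ne0$. *No algorithm* has this property with "$>$" replaced by "$\ge$". For independent noise the critical constant is $\sqrt2$. Both constants are endpoints of sharp curves that trade the size of $M_t$ against the number of time scales on which it is large. The same algorithm attains both curves.

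## I. INTRODUCTION

A binary sensor reports only on which side of a threshold a noisy signal lies. If the threshold can be moved, a constant signal can be identified with very little knowledge of the noise. Csáji and Weyer [1] showed this for dependent and nonstationary noise, using a Robbins–Monro recursion [12]. Their theorem requires a *uniform margin*: at a given distance from the true parameter, every observation must favor the correct side by a fixed amount. This excludes noise whose scale grows without bound, as well as sensors that are useless most of the time.

Later work on noisy search and root finding has refined the convergence rates [3], [4], [14], but retains a margin that does not deteriorate with time. So does the recent work of Guo et al. [5] on FIR systems with unknown nonstationary noise. Their Remark 3.2 shows that geometrically decaying margins can make identification impossible. For unquantized independent data, Mizera and Wellner [11] characterized the weak consistency of one particular estimator, the sample median.

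We ask how much *cumulative* margin is needed for strong consistency when any algorithm is allowed and the informative periods are unknown. The assumptions of [1] force $M_t(x)$ to grow linearly. We show that

$$\limsup_{t\to\infty}\frac{M_t(x)}{\sqrt{t\log\log t}}>1+\sqrt2\qquad\text{for all }x\neq0 \tag{1}$$

is enough, and that the constant is optimal. More generally, suppose that $M_t(x)$ reaches $c\sqrt{t\log\log t}$ on about $n^\gamma$ of the first $n$ dyadic time scales, where $0\le\gamma\le1/2$. Then the critical value of $c$ is

$$c^*(\gamma)\triangleq(1+\sqrt2)\sqrt{1-2\gamma}. \tag{2}$$

For independent noise it is the smaller value

$$c^\circ(\gamma)\triangleq\begin{cases}\sqrt2\,(1-\sqrt\gamma),&0\le\gamma\le1/4,\\ \sqrt{1-2\gamma},&1/4\le\gamma\le1/2.\end{cases} \tag{3}$$

Curve (3) is a reparametrization of the sparse detection boundary of Ingster [7] and Donoho and Jin [2]. From that literature we borrow exceedance counts and truncated likelihood ratios. Curve (2) is, to our knowledge, new. It arises because dependent noise can stop being informative just before this would be noticed. Our impossibility proofs hide a bias in a sequence of coin tosses, a question studied for bias at renewal times in [6], [10].

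## II. PRELIMINARIES

### A. Problem Setting

For $t=1,2,\dots$ we observe

$$Y_t\triangleq\mathbb I(\theta^*+N_t\le\theta_t),\qquad Z_t\triangleq1-2Y_t\in\{-1,1\}. \tag{4}$$

The unknown $\theta^*$ lies in a known closed interval $\Theta$, possibly $\mathbb R$. The noise $(N_t)$ is adapted to a filtration $(\mathcal F_t)$, and the threshold $\theta_t$ is $\mathcal F_{t-1}$-measurable. Let $F_t$ be a regular conditional distribution function of $N_t$ given $\mathcal F_{t-1}$. The *drift* and the *cumulative margin* are

$$a_t\triangleq\mathbb E[Z_t\mid\mathcal F_{t-1}]=1-2F_t(\theta_t-\theta^*),\qquad M_t(x)\triangleq\sum_{r\le t}|2F_r(x)-1|.$$

We call the noise *independent* if every $F_t$ is nonrandom. A *fair sequence* consists of i.i.d. uniform signs, and $Q$ denotes its law. We write $z(J)=\sum_{t\in J}z_t$. For nonempty $J$ and $y\ge0$, Hoeffding's inequality gives $Q(z(J)\ge y\sqrt{|J|})\le e^{-y^2/2}$.

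### B. Standard Solution

Theorem 1 of [1] concerns the recursion

$$\theta_{t+1}=\theta_t+\alpha_tZ_t/2, \tag{5}$$

with $\alpha_t\ge0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. It states that $\theta_t\to\theta^*$ a.s. if $F_t(0)=1/2$ and $|F_t(x)-1/2|\ge|\delta(x)|>0$ for all $t$ and $x\ne0$, where $\delta$ is a fixed function.

No deterministic square-summable step sizes make (5) work under (1). To see this, let $e_k=\sum_{2^k<t\le2^{k+1}}\alpha_t^2$. Since $\liminf ke_k=0$, there is an infinite set of indices $k\ge4$ over which $\sum\sqrt{ke_k}\le1$. Put $g_t=2\sqrt{k2^{-k}}$ on $(2^k,2^{k+1}]$ for these $k$, and $g_t=0$ elsewhere. By Cauchy–Schwarz, $\sum\alpha_tg_t\le2$.

Take independent symmetric noise with $|N_t|=1/t$ with probability $g_t$, and with $|N_t|>|\theta_1-\theta^*|+\sum_{r<t}\alpha_r$ otherwise. Then $M_t(x)\ge\sqrt{t\log t}$ infinitely often for each $x\ne0$. However, $|a_t|\le g_t$, so $\mathbb E|\theta_t-\theta_1|\le1+\|\alpha\|_2/2$. By Fatou's lemma, (5) is not strongly consistent when $|\theta^*-\theta_1|$ exceeds this bound.

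### C. Rich Sequences

Let $\psi(t)=\sqrt{t\log\log t}$. *Scale* $k\ge1$ is the time interval $(2^k,2^{k+1}]$. *Epoch* $j\ge1$ is the set of scales

$$\mathcal K_j\triangleq\{K,\dots,2K-1\},\qquad K\triangleq2^j.$$

The letter $K$ always refers to the epoch under discussion, or to the epoch containing the scale $k$ under discussion.

For a nondecreasing sequence $A=(A_t)$ and $c>0$, let $D(A,c)$ be the set of scales containing a time $t$ with $A_t\ge c\,\psi(t)$. We call $A$ *$(\gamma,c)$-rich* if

$$\sup_n\,n^{-\gamma}\,|D(A,c)\cap[1,n]|=\infty.$$

Thus $(0,c)$-richness means that $A_t\ge c\,\psi(t)$ infinitely often. A $(\gamma,c)$-rich sequence $A$ has two properties that we will need.

- **R1:** If $\liminf A'_t/A_t\ge1$, then $A'$ is $(\gamma',c')$-rich for all $\gamma'\le\gamma$ and $c'<c$.
- **R2:** $|D(A,c)\cap\mathcal K_j|\ge K^\gamma$ for infinitely many $j$.

R1 is immediate. If R2 failed, then $D(A,c)$ would be finite when $\gamma=0$, and a geometric sum would give $|D(A,c)\cap[1,n]|=O(n^\gamma)$ when $\gamma>0$.

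## III. TRIGGERED STOCHASTIC APPROXIMATION

### A. Basic Assumptions

Both assumptions are conditions on an individual outcome. The times and constants in them may depend on $x$ and on the outcome, and the algorithm knows none of them.

**Assumption 1:** For every $x>0$, $F_t(-x)\le1/2\le F_t(x)$ for all large $t$.

**Assumption 2:** For every $x\ne0$, there are $\gamma\in[0,1/2]$ and $c>c^*(\gamma)$ such that $(M_t(x))_t$ is $(\gamma,c)$-rich.

Assumption 1 allows nonzero conditional medians that tend to zero. Condition (1) is the case $\gamma=0$ of Assumption 2. The noise conditions of [1] imply both assumptions.

### B. The Algorithm

An *alarm* is a pair $(J,E)$, where $J$ is a nonempty finite interval of times and $E\subseteq\{-1,1\}^J$ is increasing in the coordinatewise order. A sequence $z$ *triggers* the alarm if $z|_J\in E$. Given a family of alarms, we call $z$ *silent* if, for some $t_0$, it triggers no alarm with $J\subset(t_0,\infty)$. The family is *admissible* if a fair sequence is a.s. silent. Finite unions of admissible families are admissible.

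Fix a family, a point $\theta_1\in\Theta$, and deterministic steps $\alpha_n>0$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\Pi_\Theta$ be the projection onto $\Theta$.

> **THE TRIGGERED RECURSION**
>
> Set $\tau_0=0$. For $n=1,2,\dots$:
>
> 1. Keep the threshold fixed until the first time $\tau_n$ at which $Z$ or $-Z$ triggers an alarm with $J\subset(\tau_{n-1},\tau_n]$. If there is no such time, keep it fixed forever.
> 2. Let $d_n=1$ if $Z$ triggered such an alarm, and $d_n=-1$ otherwise.
> 3. Set $\theta_{\tau_n+1}=\Pi_\Theta(\theta_{\tau_n}+\alpha_nd_n)$.

The estimate is the current threshold. Waiting for a sequential test before moving is an idea used in [3], [14], and advancing the step counter only at observed events goes back to Kesten [9]. The sharp constants come from our choice of alarms.

A *type* is a triple $(u,v,s)$, where $0<u<v$ are dyadic rationals and $s>0$ is rational. Enumerate the types. For $k\in\mathcal K_j$, let $J_k=(u2^k,v2^k]\cap\mathbb N$ and $w_k=\sqrt{|J_k|\log K}$. Define

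$$C_j(z)\triangleq\#\{k\in\mathcal K_j:z(J_k)\ge sw_k\},\qquad L_j(z)\triangleq\sum_{k\in\mathcal K_j}2^{-k/2}z\big((2^k,2^{k+1}]\big).$$

The *statistics of epoch $j$* are $L_j$ and the counts $C_j$ for those of the first $j$ types for which $u2^K$ and $v2^K$ are integers. Each type is therefore used in all sufficiently late epochs.

Every statistic $T$ of epoch $j$ is nondecreasing in $z$. It defines the alarm

$$T(z)>\mathbb E_QT+j^2\sqrt{\operatorname{Var}_QT}, \tag{6}$$

where $J$ is the smallest interval containing the windows of $T$. Let $\mathcal A_0$ be the family of all these alarms.

Epoch $j$ has at most $j+1$ statistics, and $\sum(j+1)j^{-4}<\infty$. By Chebyshev's inequality and the Borel–Cantelli lemma, a fair sequence $\xi$ a.s. satisfies

$$|T(\xi)-\mathbb E_QT|\le j^2\sqrt{\operatorname{Var}_QT} \tag{7}$$

for all statistics of all sufficiently late epochs. Hence $\mathcal A_0$ is admissible.

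Our main result is the following.

**Theorem 1:** *Run the triggered recursion with any admissible family containing $\mathcal A_0$. For every $\theta^*\in\Theta$ and every noise process there is a null set outside which Assumptions 1 and 2 imply $\theta_t\to\theta^*$.*

### C. Convergence Analysis

We use Lévy's extension of the Borel–Cantelli lemma [13, §12.15]. For events $B_t\in\mathcal F_t$, it states that the ratio of $\sum_{r\le t}\mathbb I(B_r)$ to $\sum_{r\le t}\mathbb P(B_r\mid\mathcal F_{r-1})$ tends to $1$ a.s. on the event that the latter sum diverges.

**Lemma 1:** *After enlarging the filtered space by independent randomness, there are adapted fair signs $\xi_t$, each independent of $\mathcal F_{t-1}$, such that $Z_t\ge\xi_t$ if $a_t\ge0$, and $Z_t\le\xi_t$ if $a_t\le0$. Moreover,*

$$H_t\triangleq\sum_{r\le t}|Z_r-\xi_r|\qquad\text{and}\qquad A_t\triangleq\sum_{r\le t}|a_r|$$

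*satisfy $H_t/A_t\to1$ a.s. on $\{A_t\to\infty\}$.*

*Proof.* If $a_tZ_t>0$, set $\xi_t=-Z_t$ with probability $|a_t|/(1+|a_t|)$, using a fresh uniform variable. In all other cases set $\xi_t=Z_t$. The enlargement does not change $F_t$. The sign favored by $a_t$ now has conditional probability $\frac{1+|a_t|}2\cdot\frac1{1+|a_t|}=\frac12$. Also $\mathbb P(\xi_t\ne Z_t\mid\mathcal F_{t-1})=|a_t|/2$, so Lévy's theorem gives the last claim. $\square$

**Lemma 2:** *For an admissible family, the following holds a.s. If Assumption 1 is satisfied and $\theta_t\not\to\theta^*$, then there are only finitely many moves, both $Z$ and $-Z$ are silent, and the final threshold is $\theta^*+x$ with $x\ne0$.*

*Proof.* It suffices to show that infinitely many moves imply convergence. Fix $\varepsilon>0$. Since $\tau_{n-1}\ge n-1$, the following hold for all large $n$:

- neither $\xi$ nor $-\xi$ triggers an alarm starting after $\tau_{n-1}$;
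- $F_t(-\varepsilon)\le1/2\le F_t(\varepsilon)$ for $t>\tau_{n-1}$;
- $\alpha_n<\varepsilon$.

If the threshold during $(\tau_{n-1},\tau_n]$ is at least $\theta^*+\varepsilon$, then $a_t\le0$ and $Z_t\le\xi_t$ there. Alarms are increasing, so $Z$ triggers none in this interval, and $d_n=-1$. Symmetrically, $d_n=1$ if the threshold is at most $\theta^*-\varepsilon$.

Thus an error of at least $\varepsilon$ decreases by $\alpha_n$, and an error below $\varepsilon$ remains below $2\varepsilon$ after the move. Since $\sum\alpha_n=\infty$, the error eventually stays below $2\varepsilon$. $\square$

The next lemma is the core of the argument. Informally, the constant for $\gamma=0$ arises as follows. The statistic $L_j$ confines a hidden drift to about $\sqrt K$ of the $K$ scales of an epoch. These scales are chosen before their fluctuations are seen, so fluctuations can cancel at most about $\sqrt{\log K}$ standard deviations of drift. Another $\sqrt{2\log K}$ can hide below the largest values of a fair sequence.

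**Lemma 3:** *Suppose that the family contains $\mathcal A_0$. Almost surely, if $Z$ is silent and $a_t\ge0$ for all large $t$, then $H$ is not $(\gamma,c)$-rich for any $\gamma\in[0,1/2]$ and $c>c^*(\gamma)$.*

*Proof.* We discard countably many null sets along the way. Implied constants, and the meaning of "large", may depend on the outcome and on the type. Write $H[J_k]=H_{v2^k}-H_{u2^k}$. For large $k$ this equals $Z(J_k)-\xi(J_k)$.

By silence and (7), for $T=L_j$ and for $T=C_j$ of any fixed type,

$$T(Z)-T(\xi)\le2j^2\sqrt{\operatorname{Var}_QT}\qquad\text{for large }j. \tag{8}$$

Under $Q$, each indicator in $C_j$ has mean at most $K^{-s^2/2}$. It is independent of all but boundedly many of the others, because $J_k$ and $J_{k'}$ are disjoint when $|k-k'|\ge\log_2(v/u)$. Hence $\operatorname{Var}_QC_j=O(K^{1-s^2/2})$. Since eventually $Z_t\ge\xi_t$, (8) gives

$$\#\{k\in\mathcal K_j:\xi(J_k)<sw_k\le Z(J_k)\}=O\big(j^2K^{1/2-s^2/4}\big). \tag{9}$$

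*Step 1: a crude bound.* For $s=2$, the count in (9) is eventually zero. Also $\mathbb P(|\xi(J_k)|\ge2w_k)\le2K^{-2}\le8k^{-2}$, so eventually $|\xi(J_k)|<2w_k$. It follows that $Z(J_k)<2w_k$, and so, for each fixed $(u,v)$,

$$H[J_k]\le4w_k\qquad\text{for large }k. \tag{10}$$

Summing this with $(u,v)=(1,2)$, and using $4/(\sqrt2-1)<10$, gives

$$H_{2^k}\le10\sqrt{2^k\log K}\qquad\text{for large }k. \tag{11}$$

*Step 2: few scales carry drift.* Put $\Delta_k=H_{2^{k+1}}-H_{2^k}$. Since $\operatorname{Var}_QL_j=K$, (8) gives $\sum_{k\in\mathcal K_j}2^{-k/2}\Delta_k\le2j^2\sqrt K$ for large $j$. Summing over epochs, we obtain

$$\sum_{k<2K}2^{-k/2}H_{2^{k+1}}\le O(1)+\sum_{i<2K}\Delta_i\sum_{k\ge i}2^{-k/2}=O(j^2\sqrt K).$$

Therefore, for large $j$,

$$\#\{k\in\mathcal K_j:H_{2^{k+1}}\ge2^{k/2}\}\le j^3\sqrt K. \tag{12}$$

*Step 3: these scales cannot anticipate $\xi$.* Fix dyadic $0<u<v\le2$ and a rational $b>0$. Call $k$ *active* if $H_{u2^k}\ge2^{k/2}$. Let $\chi_k$ be the indicator that $k$ is among the first $\lfloor j^3\sqrt K\rfloor$ active scales of its epoch. This variable is defined on the whole probability space and is $\mathcal F_{u2^k}$-measurable, so it is independent of $\xi(J_k)$. Hence

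$$\mathbb E\sum_{k\in\mathcal K_j}\chi_k\,\mathbb I(|\xi(J_k)|\ge bw_k)\le2j^3K^{(1-b^2)/2}.$$

By Markov's inequality and Borel–Cantelli, the sum is a.s. at most $j^5K^{(1-b^2)/2}$ for large $j$. On the outcomes under consideration, (12) shows that $\chi_k=1$ for every large active $k$. Thus, for large $j$,

$$\#\{k\in\mathcal K_j:k\text{ active},\ |\xi(J_k)|\ge bw_k\}\le j^5K^{(1-b^2)/2}. \tag{13}$$

*Step 4: counting.* Let $c>c^*(\gamma)$. Choose rationals $b>\sqrt{1-2\gamma}$ and $s>\sqrt2\,b$ with $b+s<c$. Then choose a power of two $m$ with

$$c\sqrt{1-1/m}-11/\sqrt m>b+s.$$

Consider a large $k\in D(H,c)$ and a time $t$ of scale $k$ with $H_t\ge c\,\psi(t)$. Let $v$ be the least multiple of $1/m$ with $v2^k\ge t$. Then $1<v\le2$ and $t\ge(1-1/m)v2^k$. Since $\log\log t\sim\log K$,

$$H_{v2^k}\ge\big(c\sqrt{1-1/m}-o(1)\big)\sqrt{v2^k\log K}. \tag{14}$$

Let $u\le v$ be the least positive multiple of $1/m$ with $H_{u2^k}\ge2^{k/2}$. Then

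$$H_{u2^k}\le11\sqrt{2^k(\log K)/m}. \tag{15}$$

For $u=1/m$, this follows from (11). Otherwise it follows from the minimality of $u$ and from (10) for the pair $(u-1/m,u)$.

By (14) and (15), we have $u<v$, the scale $k$ is active for this pair, and $H[J_k]\ge(b+s)w_k$. If $|\xi(J_k)|\ge bw_k$, then $k$ is counted in (13). Otherwise

$$\xi(J_k)<sw_k\le\xi(J_k)+H[J_k]=Z(J_k),$$

and $k$ is counted in (9).

Only finitely many pairs $(u,v)$ occur, and $1/2-s^2/4<(1-b^2)/2<\gamma$. Hence $|D(H,c)\cap\mathcal K_j|=o(K^\gamma)$. By R2, $H$ is not $(\gamma,c)$-rich. $\square$

*Proof of Theorem 1.* Suppose that the assumptions hold and $\theta_t\not\to\theta^*$. By Lemma 2, the final threshold is $\theta^*+x$ with $x\ne0$, and $\pm Z$ are silent. Then $A_t-M_t(x)$ is eventually constant. By Assumption 2, Lemma 1 and R1, the sequence $H$ is $(\gamma,c)$-rich for some $\gamma$ and some $c>c^*(\gamma)$.

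If $x<0$, then eventually $a_t\ge0$, contradicting Lemma 3. If $x>0$, the same argument applies to $(-Z,-\xi,-a)$, which has the same $H$. $\square$

### D. Relaxed Assumptions

Less margin suffices if the noise is independent, or if a lower growth rate is known in advance.

**Theorem 2:** *Let Assumption 1 hold a.s.*

*(a) For independent noise, Theorem 1 remains true with $c^\circ$ in place of $c^*$ in Assumption 2.*

*(b) Let $\varphi>0$ be nondecreasing with $\sum_t\varphi(t)^2/t^2=\infty$. There is an admissible family containing $\mathcal A_0$ for which, outside a null set, $\theta_t\to\theta^*$ whenever $\liminf_tM_t(x)/\varphi(t)>0$ for all $x\ne0$.*

Part (b) covers, for example, $\varphi(t)=\sqrt{t/\log(t+2)}$.

*Proof.* (a) The final threshold has only countably many possible values. If the claim fails, Lemma 2 therefore gives a nonrandom $x\ne0$ and an event $B$ of positive probability on which the final threshold is $\theta^*+x$ and $\pm Z$ are silent. By symmetry let $x<0$. Then (9) and (11) hold a.s. on $B$.

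The nonrandom sequence $M=M(x)$ is $(\gamma,c)$-rich with $c>c^\circ(\gamma)$. By R1 and the continuity of $c^\circ$, we may take $\gamma<1/2$. On $B$ we have $H_t/M_t\to1$. So (11) gives $M_{2^k}\le11\sqrt{2^k\log K}$ for large $k$, and $H_t-M_t=o(\psi(t))$ on $B$.

Choose $c^\circ(\gamma)<c_2<c_1<c$ and a power of two $m$ with $c\sqrt{1-1/m}-11/\sqrt m>c_1$. Put $u=1/m$. Apply the argument for (14) to $M$, and then R2. This gives a $v$ for which the nonrandom set

$$\mathcal D_j\triangleq\{k\in\mathcal K_j:M_{v2^k}-M_{u2^k}\ge c_1w_k\}$$

has at least $K^\gamma/m$ elements for infinitely many $j$. We consider only these $j$.

On $B$, we have $H[J_k]\ge c_2w_k$ for all large $k\in\mathcal D_j$. For a rational $s>0$, let

$$X_j\triangleq\#\{k\in\mathcal D_j:(s-c_2)w_k\le\xi(J_k)<sw_k\}.$$

Every scale counted here is counted in (9), so

$$X_j=O\big(j^2K^{1/2-s^2/4}\big)\qquad\text{a.s. on }B. \tag{16}$$

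If $\gamma=0$, take $s\in(\sqrt2,c_2)$. Then $\mathbb P(X_j\ge1)\to1$ by Hoeffding's inequality. So a.s. $X_j\ge1$ infinitely often, contradicting (16).

If $\gamma>0$, write $c^\circ=c^\circ(\gamma)$ and let $s_0=\min\{2c^\circ,\sqrt2\}>c^\circ$. By (3),

$$\gamma-(s_0-c^\circ)^2/2=1/2-s_0^2/4\ge0.$$

Taking $c_2<s_0$ and a rational $s>c_2$ close enough to $s_0$, we get

$$\nu\triangleq\gamma-(s-c_2)^2/2>\max\{0,\,1/2-s^2/4\}.$$

By the Berry–Esseen theorem, the normal approximation to the distribution function of $\xi(J_k)/\sqrt{|J_k|}$ has error $O(2^{-K/2})$. Each indicator in $X_j$ therefore has mean $K^{-(s-c_2)^2/2+o(1)}$, and $\mathbb EX_j\ge K^{\nu-o(1)}$. Bounded dependence gives $\operatorname{Var}X_j=O(\mathbb EX_j)$. Hence $X_j\ge\mathbb EX_j/2$ with probability tending to one, and thus a.s. infinitely often. This contradicts (16).

(b) Let $f_k=2^{-k/2}\varphi(2^k)$. By monotonicity, $\sum f_k^2=\infty$. By the Abel–Dini theorem, $h_k=f_k/\sum_{i\le k}f_i^2$ satisfies $\sum h_k^2<\infty$ and $\sum h_kf_k=\infty$. Put $\beta_t=\sum_{k:2^k\ge t}h_k2^{-k/2}$. Then

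$$\sum_t\beta_t^2=\sum_{k,l}h_kh_l2^{-|k-l|/2}<\infty.$$

For every finite interval $J$, add to $\mathcal A_0$ the alarm $\sum_{t\in J}\beta_tz_t\ge1$. The family remains admissible because $\sum\beta_t\xi_t$ converges a.s.

Suppose that the final threshold is $\theta^*+x$ with $x\neq0$. Then $a_t$ is eventually of one sign, and $\sum\beta_t|a_t|=\sum h_k2^{-k/2}A_{2^k}=\infty$. The martingale series $\sum\beta_t(Z_t-a_t)$ converges a.s., so $\sum\beta_tZ_t=\pm\infty$. Hence $Z$ or $-Z$ is not silent, and Lemma 2 completes the proof. $\square$

## IV. LIMITS OF IDENTIFIABILITY

A general *procedure* uses a random seed $V$. It chooses $\theta_t$ as a measurable function of $(V,Z_1,\dots,Z_{t-1})$, and an estimate $\hat\theta_t$ as a measurable function of $(V,Z_1,\dots,Z_t)$. In this section $\mathcal F_t=\sigma(V,N_1,\dots,N_t)$. As in [1], the conditional noise law may depend on past noise terms and past thresholds.

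**Theorem 3:** *For every procedure there is a countable set $\Gamma$ with the following property. Let $\theta^*\notin\Gamma$. In each case below there is a conditionally symmetric noise, with $F_t(0)=1/2$ for all $t$, under which $\mathbb P(\hat\theta_t\to\theta^*)=0$.*

*(a) Given $\gamma\in[0,1/2)$, the noise has conditional densities, and a.s. $M(x)$ is $(\gamma,c)$-rich for all $x\ne0$ and all $c<c^*(\gamma)$.*

*(b) Given $\gamma\in[0,1/2)$ and $c<c^\circ(\gamma)$, the noise is independent, and $M(x)$ is $(\gamma,c)$-rich for all $x\neq0$.*

*(c) Given a nondecreasing $\varphi>0$ with $\sum\varphi(t)^2/t^2<\infty$, the noise is independent, and $\liminf_tM_t(x)/\varphi(t)>0$ for all $x\ne0$.*

For $\gamma=0$, the noise in (a) satisfies $\limsup M_t(x)/\psi(t)\ge1+\sqrt2$. So even the strictness of (1) is necessary.

### A. Invisible Drifts

A *drift rule* generates signs $\zeta_t$ and auxiliary variables $U_t$. Given the past, $U_t$ is uniform on $(0,1)$, and $\zeta_t$ is independent of $U_t$ with mean $g_t\in[0,1]$. Here $g_t$ is a prescribed measurable function of $(\zeta_r,U_r)_{r<t}$. Write $G_t=\sum_{r\le t}g_r$. The rule is *invisible* if the law of $\zeta$ is absolutely continuous with respect to $Q$.

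**Lemma 4:** *For every procedure there is a countable set $\Gamma$ such that, for $\theta^*\notin\Gamma$, every invisible rule can be realized jointly with a noise that has symmetric conditional densities and satisfies*

$$M_t(x)\ge G_t-O(1)\ \text{ for each }x\ne0,\qquad\mathbb P(\hat\theta_t\to\theta^*)=0. \tag{17}$$

*If $(g_t)$ depends only on $U=(U_t)$, then conditioning on almost any value of $U$ gives independent symmetric noise with $F_t(0)=1/2$ that still satisfies (17).*

*Proof.* Let $\Gamma$ contain all atoms of the variables $\theta_t(V,z)$, for $t\ge1$ and $z\in\{-1,1\}^{t-1}$. Add every point to which $\hat\theta_t$ converges with positive probability when the procedure is fed a fair sequence independent of $V$. This set is countable.

Let $\theta^*\notin\Gamma$. We can choose constants $0<\rho_t\le1/t$ and $R_t\ge1$ such that, with probability at least $1-2^{-t}$,

$$\rho_t<|\theta_t(V,z)-\theta^*|<R_t\qquad\text{for all }z\in\{-1,1\}^{t-1}. \tag{18}$$

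Thus (18) holds for all $t>t_0(V)$, where $t_0(V)<\infty$ a.s.

Let $\sigma_t=1$ if $\theta_t<\theta^*$, and $\sigma_t=-1$ otherwise. Using a fresh fair sign $\epsilon_t$, a fresh uniform $U_t$, and an independent choice between the two cases, set

$$(N_t,\zeta_t)=\begin{cases}(\epsilon_t\rho_tU_t,\ 1)&\text{with probability }g_t,\\(\epsilon_t(R_t+U_t),\ \sigma_t\epsilon_t)&\text{with probability }1-g_t.\end{cases}$$

Conditionally on $V$, the pair $(\zeta,U)$ follows the rule, so it is independent of $V$. The values $\zeta_t$ and $U_t$ can be recovered from $N_t$ and $\theta_t$, so $g_t$ is a function of the past noise and thresholds. The noise has a symmetric conditional density, and $|2F_t(x)-1|\ge g_t$ for $|x|>\rho_t$. This proves the first part of (17).

Now fix a value of $V$. By (18), $Z_t=\sigma_t\zeta_t$ for $t>t_0$. For a prefix $z\in\{-1,1\}^{t_0}$, let $\Psi_z(\zeta)$ be the sequence that starts with $z$ and continues by this recursion. Since $\sigma_t$ is determined by the earlier signs, $\Psi_z$ maps $Q$ to $Q$ conditioned on the prefix $z$. By invisibility, $\Psi_z(\zeta)$ a.s. avoids any given $Q$-null set.

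The actual sequence $Z$ equals one of these finitely many sequences, so it also a.s. avoids that set. By the choice of $\Gamma$, the sign sequences along which $\hat\theta_t\to\theta^*$ form a $Q$-null set for almost every $V$. This proves the second part of (17).

Finally, if $(g_t)$ depends only on $U$, then given $U$ the terms $N_t$ are independent of each other and of $V$. They are symmetric and nonzero, and obey the same margin bound. Fubini's theorem gives the last claim. $\square$

### B. Constructions

We use Kakutani's theorem [8]: if $f_i$ are positive probability densities with respect to $Q_i$ and $\sum_i\mathbb E_{Q_i}(\sqrt{f_i}-1)^2<\infty$, then $\bigotimes f_iQ_i$ is absolutely continuous with respect to $\bigotimes Q_i$. Note that $(\sqrt f-1)^2\le\min\{|f-1|,|f-1|^2\}$. Hence a rule is invisible if its signs form independent blocks with positive densities $f_i$ satisfying

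$$\sum_i\mathbb E_Q|f_i-1|^q<\infty\qquad\text{for some }q\in[1,2]. \tag{19}$$

*Proof of Theorem 3.* By Lemma 4, it suffices to construct invisible rules for which $G$ grows as required.

For (a) and (b), block $i$ is the interval $((i-1)!,\,i!]$. Write $n$ for its length and $\ell=\log i$. In finitely many initial blocks the drift is zero. In each later block we make an *attempt* if $U_{(i-1)!}\le p$, where $p=p_i$ is specified below. Without an attempt, the drift in the block is zero. During an attempt, it depends only on earlier signs of the same block. The blocks are then independent, with densities

$$f_i=1+p(\Lambda-1),$$

where $\Lambda$ is the likelihood ratio of an attempt relative to fair signs.

Since $n\sim i!$ and $\log\log i!\sim\ell$, we have $\sqrt{n\ell}\sim\psi(i!)$. The times $i!$ with $3\le i\le N$ lie in distinct scales of index at most $N\log_2N$. As $\gamma<1$, this gives the following criterion.

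**R3:** Suppose $c_i\to c'$ and, for all large $N$, at least a constant times $N^\gamma\log N$ blocks $i\le N$ have drift $c_i\sqrt{\ell/n}$ throughout. Then $G$, and hence each $M(x)$ in (17), is $(\gamma,c)$-rich for all $c<c'$.

*(a) The rule.* Put

$$\eta=\ell^{-1/4},\qquad p=i^{-1/2-\eta},\qquad b=\sqrt{1-2\gamma-6\eta},$$
$$\mu=b\sqrt{\ell/n},\qquad\lambda=\sqrt2\,\mu,\qquad g=\lambda+\mu.$$

Let $S_r$ be the sum of the first $r$ signs of the block. Let $\kappa$ be the first $r\le n$ with $S_r>\lambda r+2\sqrt n$, or $n$ if there is none. An attempt uses drift $g$ for steps $1,\dots,\kappa$, and drift zero afterwards. Thus

$$\Lambda=\prod_{r\le\kappa}(1+g\zeta_r),$$

with signs indexed within the block. We will use $ng^3\to0$ and the bound $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$.

*Invisibility.* We have $S_\kappa\le\lambda\kappa+2\sqrt n+1$ and $(2g-\lambda)\lambda-g^2=-\mu^2=-\lambda^2/2$. Therefore

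$$\begin{aligned}2\log\Lambda&\le\lambda S_\kappa+(2g-\lambda)S_\kappa-g^2\kappa+o(1)\\&\le\lambda S_\kappa-\lambda^2\kappa/2+O(\sqrt\ell).\end{aligned}$$

Under $Q$, the process $\exp(\lambda S_r-\lambda^2r/2)$ is a supermartingale. Optional stopping gives $\mathbb E_Q\Lambda^2\le e^{O(\sqrt\ell)}$. Hence

$$\mathbb E_Q(f_i-1)^2\le p^2\,\mathbb E_Q\Lambda^2\le i^{-1}\exp\big(-2\ell^{3/4}+O(\sqrt\ell)\big).$$

This is summable, so (19) holds.

*Richness.* Let $W$ be the event that $|S_r-\lambda r|\le2\sqrt n$ for all $r\le n$. For i.i.d. signs of mean $\lambda$, Kolmogorov's maximal inequality gives $W$ probability at least $3/4$. On $W$ we have $\kappa=n$. There, the likelihood ratio of an attempt relative to these i.i.d. signs is

$$\exp\Big(\mu S_n-\frac n2(g^2-\lambda^2)+o(1)\Big)\ge\exp\Big(-\frac{n\mu^2}2-2\mu\sqrt n-o(1)\Big)\ge i^{-b^2/2}e^{-O(\sqrt\ell)}.$$

Consequently, for large $i$, block $i$ has drift $g$ throughout with probability at least

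$$i^{-1/2-\eta-b^2/2}e^{-O(\sqrt\ell)}=i^{\gamma-1}\exp\big(2\ell^{3/4}-O(\sqrt\ell)\big)\ge i^{\gamma-1}\log i.$$

These events are independent. By Lévy's theorem, a.s. at least a constant times $N^\gamma\log N$ of them occur up to block $N$, for all large $N$. Since $g=(1+\sqrt2)b\sqrt{\ell/n}$ and $(1+\sqrt2)b\to c^*(\gamma)$, R3 proves (a).

*(b)* Choose $\gamma'\in(\gamma,1/2)$ and $c'$ with $c<c'<c^\circ(\gamma')$. Let $p=i^{\gamma'-1}$, and let an attempt use drift $g=c'\sqrt{\ell/n}$ throughout the block. This rule depends only on $U$. The number of attempts up to block $N$ is a.s. of order $N^{\gamma'}$, so R3 applies.

Take $q=\min\{2,(1-\sqrt{\gamma'})^{-1}\}>1$. Then

$$\mathbb E_Q\Lambda^q=\big(1+q(q-1)g^2/2+O(g^4)\big)^n=O\big(i^{q(q-1)c'^2/2}\big).$$

Since $\mathbb E_Q|f_i-1|^q\le p^q(1+\mathbb E_Q\Lambda^q)$, condition (19) holds if

$$q(1-\gamma')-q(q-1)c'^2/2>1.$$

By (3), the left side equals $1$ at $c'=c^\circ(\gamma')$. It therefore exceeds $1$ for our smaller $c'$.

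*(c)* Take the nonrandom drift $g_t=\min\{1/2,\varphi(2t)/t\}$. It is square summable, so (19) holds with $q=2$ and blocks of length one. For large $t$,

$$G_t\ge\sum_{t/2<r\le t}\frac{\varphi(2r)}r\ge\frac{\varphi(t)}2.$$

The termwise margin bound in the proof of Lemma 4 shows that, for each $x\ne0$, the same sum eventually bounds $M_t(x)$ from below. $\square$

## V. CONCLUDING REMARKS

The uniform margin in the theorem of Csáji and Weyer can be replaced by a cumulative margin that reaches the order $\sqrt{t\log\log t}$ along an unknown and arbitrarily sparse sequence of times. The critical constant is $1+\sqrt2$ in their dependent-noise model and $\sqrt2$ for independent noise. One algorithm attains both constants, together with the full curves (2) and (3), and no algorithm can lower them. If an eventual growth rate $\varphi$ is known, the exact criterion is $\sum\varphi(t)^2/t^2=\infty$.

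These results concern identifiability. The alarms in $\mathcal A_0$ use very long windows, and we claim no convergence rate. Any admissible family of faster tests can be added without affecting Theorem 1. We have not determined the second-order behavior on the critical curves, or the corresponding boundary for FIR systems with general inputs.

## REFERENCES

[1] B. Cs. Csáji and E. Weyer. System identification with binary observations by stochastic approximation and active learning. In *Proc. 50th IEEE Conference on Decision and Control and European Control Conference*, 2011.

[2] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994, 2004.

[3] P. I. Frazier, S. G. Henderson, and R. Waeber. Probabilistic bisection converges almost as quickly as stochastic approximation. arXiv:1612.03964, 2016.

[4] L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

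[5] J. Guo, Y. Wang, W. Xue, Y. Zhao, and J.-F. Zhang. Binary identification of FIR systems under nonstationary noise with unknown distributions. arXiv:2612.39257, 2026.

[6] M. Harris and M. Keane. Random coin tossing. *Probability Theory and Related Fields*, 109:27–37, 1997.

[7] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

[8] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

[9] H. Kesten. Accelerated stochastic approximation. *Annals of Mathematical Statistics*, 29:41–59, 1958.

[10] D. A. Levin, R. Pemantle, and Y. Peres. A phase transition in random coin tossing. *Annals of Probability*, 29:1637–1669, 2001.

[11] I. Mizera and J. A. Wellner. Necessary and sufficient conditions for weak consistency of the median of independent but not identically distributed random variables. *Annals of Statistics*, 26:672–691, 1998.

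[12] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[14] Y. Yu, M. Banerjee, and Y. Ritov. The root finding problem revisited: Beyond the Robbins–Monro procedure. arXiv:2508.17591, version of November 2026.
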